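# Optimal sample complexity for shadow tomography behind one layer of noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noisy shallow shadows, every single-site noise channel acts like depolarizing noise, and local twirling is preferable beyond a threshold noise strength. We ask whether these are properties of the noise or of the protocol. We keep only the noise layer that precedes the first entangling gate. Single-qudit operations before it are ideal, and behind it sits an ideal quantum computer that stores all copies and may give feedback between copies. For any single-site channel, we show that i) estimating all Pauli operators on $k$ sites to small error $\epsilon$ takes $\mu^{-k}/\epsilon^2$ copies, up to factors polynomial in $k$ and $\log(1/\epsilon)$, where $\mu$ is fixed by the Rényi-2 coherent information of one use of the channel; ii) tomography of $L$ qudits of dimension $q$ takes $[1+(q^2-1)/\mu]^L/\epsilon^2$ copies, up to a factor $O(\sqrt L)$; and iii) local twirling can be beaten exponentially in these tasks exactly when that coherent information is positive. Depolarizing noise has its threshold at damping parameter $f=1/\sqrt{q+1}$. Amplitude damping has no threshold, although its Pauli twirl does.

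---

***Introduction.*** Classical shadows estimate many properties of an unknown state $\rho$ from randomized measurements [1]. With local twirling, in which each qudit is measured in its own random basis, a Pauli operator of weight $k$ costs $(q+1)^k$ copies. Entangling gates lower the base of this exponential [2,3], and joint measurements of several copies can remove it altogether [4]. These gains are only available if the qudits survive the noise they meet on the way to the entangling gates.

Rozon, Bao and Agarwal studied this competition for random brickwork circuits, with single-site noise before and after every entangling layer [5]. They found that the shadow norm depends on the noise only through a damping parameter $f$, the mean diagonal entry of its Pauli transfer matrix over the non-identity Paulis. They also found a threshold, $f=0.9153$ for qubits, below which an entangling layer does worse than noiseless local twirling.

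Both conclusions concern one family of circuits and one estimator. In this letter we ask what the noise itself imposes. Is an arbitrary single-site channel still described by one number once the protocol is optimized, and does every kind of noise have a threshold?

To isolate the noise from the architecture, we retain only the first noise layer of the circuit in Ref. [5]. This layer acts before any multi-qudit encoding is possible. It is also the relevant one for a fault-tolerant processor, whose weak circuit noise can be compressed into one effective layer at the input [6].

We find that a single number $\mu$ does determine the exponential cost of both Pauli estimation and tomography. It is not a function of $f$, and it is sensitive to the off-diagonal entries that drop out of the shadow norm. The threshold turns out to depend on the type of noise. Amplitude damping of any strength short of total permits an exponential saving over noiseless local twirling, if each qubit is measured weakly before it decays.

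The closest earlier result concerns a different task. Chen *et al.* [7] learn a Pauli *channel* using probes entangled with a memory that suffers Pauli noise or loss. The conditional entropy in Eq. (3) below, and the absence of a threshold for loss, both appear in their work. Here the unknown object is a state, so no probe can be prepared. We also allow arbitrary single-site noise and joint measurements of all copies.

For states of $L$ depolarized qubits, Cotler, Gong and Kannan [8] placed the two-copy cost of detecting a Pauli signal between $f^{-L}$ and about $f^{-4L}$. For noiseless qubit tomography, the optimal rates are $4^L$ with collective measurements [9] and $10^L$ with single-qubit measurements [10]. We obtain the exact exponential rate for every channel, with these two tomography rates as the endpoints.

***Protocols behind one noise layer.*** Let $\rho$ be a state of $L$ qudits, and set $D=q^L$. The noise $\mathcal N$ is a known channel from one qudit to any finite-dimensional system, so leakage and loss are included.

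Each copy first undergoes a *local stage*. This is a measurement with finitely many product Kraus operators $K_o=\bigotimes_jK_{o,j}$, where each $K_{o,j}$ is a $q\times q$ matrix and $\sum_oK_o^\dagger K_o=1$. The noise acts next, and the computer receives

$$
\Phi(\rho)=\bigoplus_o\mathcal N^{\otimes L}\big(K_o\rho K_o^\dagger\big).\tag{1}
$$

The computer is noiseless and has unlimited quantum memory. It may apply any quantum instrument to what it holds, and use the classical results to choose the local stage for the next copy. We count only the number of copies $N$.

Every circuit of Ref. [5] is such a protocol, since the computer can simulate the later gates and noise layers. Noiseless local twirling is included as the case of rank-one $K_{o,j}$.

***Reduction to a single parameter.*** For $\omega\ge0$, define the weighted norm

$$
\|X\|_\omega^2=\operatorname{Tr}\big(X^\dagger\omega^{-1/2}X\omega^{-1/2}\big).
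$$

For a single-qudit state $\tau$, let

$$
\mu(\tau)=\frac1{q^2-1}\sum_{P\neq1}\big\|\mathcal N(\sqrt\tau P\sqrt\tau)\big\|^2_{\mathcal N(\tau)},\qquad \mu=\max_\tau\mu(\tau),\tag{2}
$$

where $P$ runs over the generalized Pauli operators on one site. Write $\tau=\sum_i\tau_i|i\rangle\langle i|$ and $E_{ij}=\mathcal N(|i\rangle\langle j|)$. Then (Appendix A)

$$
1+(q^2-1)\mu(\tau)=q\,G(\tau),\qquad G(\tau)=\sum_{i,j}\tau_i\tau_j\|E_{ij}\|^2_{\mathcal N(\tau)}.\tag{3}
$$

If half of a purification of $\tau$ is sent through $\mathcal N$, then $-\log_2G(\tau)$ is the sandwiched Rényi-2 entropy $\widetilde H_2^\downarrow$ of the reference conditioned on the output [11]. In terms of the Rényi-2 coherent information $I_2=\max_\tau\log_2G(\tau)$,

$$
\mu=\frac{q\,2^{I_2}-1}{q^2-1}.\tag{4}
$$

A pure $\tau$ has $G=1$, so $\mu\ge1/(q+1)$. We also have $\mu\le1$ (Appendix B).

In the following results, the required success probability is $2/3$, and constants depend only on $q$ and $\mathcal N$.

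**Theorem 1 (Pauli operators).** *Let $1\le k\le L$ and $0<\epsilon\le1/6$. Any $M$ Pauli operators of weight at most $k$ can be estimated simultaneously to error $\epsilon$ with*

$$
N=O\!\left(\sqrt k\,\log^5(M/\epsilon)\,\frac{\mu^{-k}}{\epsilon^2}\right).
$$

*If the list contains all Pauli operators with some given support of size $k$, every protocol needs $N\ge\mu^{-k}/(2160\,\epsilon^2)$.*

**Theorem 2 (Tomography).** *Let $\Gamma=1+(q^2-1)/\mu$. For $\epsilon$ below a constant, the least number of copies needed to learn every $\rho$ to trace-norm error $\epsilon$ satisfies*

$$
c\,\frac{\Gamma^L}{\epsilon^2}\le N\le C\sqrt L\,\frac{\Gamma^L}{\epsilon^2}.
$$

The proofs are in Appendices A–D. The value $\mu=1/(q+1)$ reproduces the rates of local twirling. An exponential saving over local twirling therefore exists, in either task, if and only if $I_2>0$.

***The filtered twirl.*** One fixed local stage attains both upper bounds. Let $\mathcal U$ be a finite unitary 2-design on one qudit that is invariant, up to phases, under right multiplication by Pauli operators. For prime $q$ the Clifford group will do. In general, one multiplies any finite design [12] by the Pauli operators. On every site we apply the measurement

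$$
K_u=\sqrt{q/|\mathcal U|}\;\sqrt\tau\,u,\qquad u\in\mathcal U,\tag{5}
$$

with $\tau$ a maximizer in Eq. (2).

The state $\tau$ sets the strength of this measurement. For $\tau=1/q$ it is a random rotation, and for pure $\tau$ it is a complete measurement in a random basis. In between, some information is recorded before the noise and the rest is sent through it. A weak measurement ahead of damping has been used before to protect a qubit by postselection [13]; here every outcome is kept.

Let $\omega_a$ be the nonzero eigenvalues of $\omega=\mathcal N(\tau)$. In Appendix B we construct, for each Pauli operator of weight $k$, an unbiased estimator whose second moment is $1/F_k$ on every state, where

$$
F_k=\mu^k\;\mathbb E\operatorname{sech}\frac{Z_1+\dots+Z_k}{2}.\tag{6}
$$

The $Z_j$ are independent, identically distributed, symmetric steps with values $\ln(\omega_a/\omega_b)$. Multiplying single-site estimators would pay the sech factor once per site. Our estimator acts on all $k$ sites together and pays it only once. Since the random walk ends near zero with probability at least of order $k^{-1/2}$, this costs only a factor $O(\sqrt k)$.

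The estimators for different Pauli operators need not commute. We read them out together using dimension-independent shadow tomography [14] for Theorem 1, and the pretty good measurement for Theorem 2.

***Noise thresholds.*** It remains to decide when $I_2>0$. The following is proved in Appendices E and F.

**Theorem 3.**

*(a) Depolarizing noise with $0\le f\le1$ has $\mu=\max\{1/(q+1),f^2\}$. A unital qubit channel whose Bloch matrix has singular values $\lambda_a$ has $\mu=\max\{1,\sum_a\lambda_a^2\}/3$.*

*(b) For the channels in (a), the factors $\sqrt k$ and $\sqrt L$ in Theorems 1 and 2 can be dropped. The lower bound of Theorem 1 then also holds when single-qudit measurements, transmissions and computer operations are interleaved arbitrarily, within and across copies.*

*(c) For any channel, let $|0\rangle,|1\rangle$ be orthonormal inputs and let $\Pi$ project onto the kernel of $E_{00}$. If $\Pi E_{10}\neq0$, then $I_2>0$. A qubit-to-qubit channel with two Kraus operators has $I_2>0$ if and only if it is not entanglement breaking.*

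By (a), every channel has the same exponential rates as depolarizing noise with $f_{\rm eff}=\sqrt\mu$. The parameter $f$ of Ref. [5] obeys $f^2\le\mu$ (Appendix B). Among channels with a given $f\ge0$, depolarizing noise is thus the worst. For depolarized qubits, tomography takes $\Theta\big((1+3\min\{3,f^{-2}\})^L/\epsilon^2\big)$ copies.

| Qubit channel | $f$ | $\mu$ | Exponential saving iff |
|---|---|---|---|
| Depolarizing | $f$ | $\max\{1/3,f^2\}$ | $f>1/\sqrt3$ |
| Dephasing, coherence $\lambda\ge0$ | $(1+2\lambda)/3$ | $(1+2\lambda^2)/3$ | $\lambda>0$ |
| Amplitude damping, survival $T$ | $(2\sqrt T+T)/3$ | at least $(1+T)/3$ | $T>0$ |
| Its Pauli twirl | $(2\sqrt T+T)/3$ | $\max\{1,2T+T^2\}/3$ | $T>\sqrt2-1$ |
| Heralded loss, transmission $T\le1/2$ | – | $[1+T^2/(1-T)]/3$ | $T>0$ |
| Heralded loss, transmission $T\ge1/2$ | – | $T$ | always |

*Table I. The parameter $\mu$ for common qubit channels. Local twirling corresponds to $\mu=1/3$.*

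The transfer matrices of amplitude damping and of its Pauli twirl differ in one off-diagonal entry, which has no effect on the shadow norm of Ref. [5]. Table I shows that this entry removes the threshold.

The reason is visible for a nearly complete measurement, $\tau=\operatorname{diag}(1-\eta,\eta)$. It gives up an amount of information of order $\eta$. Under the condition in (c), the small coherence it leaves behind is seen against a nearly empty output level, and returns an amount of order $\sqrt\eta$. This resembles the use of logarithmic singularities to show that ordinary coherent information is positive [15].

Collective readout matters here. For qubit loss, with $s=\sqrt{\tau_0\tau_1}$, one finds

$$
3\mu(\tau)=1+4Ts-4(1-T)s^2,\qquad 3F_1=1+4(3T-1)s^2.\tag{7}
$$

For $0<T\le1/3$, a product of single-site estimators gains nothing with any filter. The collective estimator still gains exponentially.

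***Summary and Discussion.*** Behind one layer of single-site noise, the optimal exponential rates for Pauli estimation and tomography follow from an optimization over one qudit. The reduction to depolarizing noise survives, with $f$ replaced by $\sqrt\mu$. The threshold survives for depolarizing noise, and disappears for dephasing, amplitude damping and loss.

The lower bounds remain valid when further noise layers are added, for any depth, geometry or estimator. The upper bounds assume an ideal filter and an ideal processor, and we make no claim about running time. For channels outside Theorem 3(a), we have not determined whether feedback from the computer in the middle of a copy can change the rates. The optimal rates for Rényi entropies, which have their own thresholds in Ref. [5], also remain open.

---

# Appendix

## A. Information passed by a local stage

Inverses are taken on the support of $\omega$, and every operator whose norm we take is supported there. We use four standard facts.

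- **(N1)** For any channel $\mathcal E$, $\|\mathcal E(X)\|_{\mathcal E(\omega)}\le\|X\|_\omega$ [16].
- **(N2)** The squared norm is multiplicative over tensor products and additive over direct sums. Also $\|X^\dagger\|_\omega=\|X\|_\omega$.
- **(N3)** For states $\sigma$ and $\omega$, $\|\sigma\|_\omega^2=1+\|\sigma-\omega\|_\omega^2\ge1+\|\sigma-\omega\|_1^2$, by Hölder's inequality.
- **(N4)** If $\omega\le c\,\omega'$, then $\|X\|^2_{\omega'}\le c\|X\|^2_\omega$, because $t^{-1/2}$ is operator decreasing.

To obtain Eq. (3), put $\omega=\mathcal N(\tau)$ and compute the squared Hilbert–Schmidt norm of the linear map

$$
X\mapsto\omega^{-1/4}\mathcal N(\sqrt\tau X\sqrt\tau)\,\omega^{-1/4}.
$$

The orthonormal basis $\{P/\sqrt q\}$ gives $[1+(q^2-1)\mu(\tau)]/q$. The basis $\{|i\rangle\langle j|\}$ gives $G(\tau)$.

The maximum in Eq. (2) exists. Complete positivity lets us write $\mathcal N(\sqrt\tau P\sqrt\tau)=\omega^{1/2}Y\omega^{1/2}$ with $\|Y\|\le1$. For any such $Y$, the squared norm is $\operatorname{Tr}(Y^\dagger\omega^{1/2}Y\omega^{1/2})$. Passing to convergent subsequences of $Y$ shows that this is continuous in $\tau$.

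For a local stage $\Phi$, define $J(X)=\|\Phi(X/D)\|^2_{\Phi(1/D)}$.

**Lemma 1.** *For every local stage and every set of sites $S$, the mean of $J(P)$ over Pauli operators with support exactly $S$ is at most $\mu^{|S|}$.*

*Proof.* Use the polar decomposition to write $K_{o,j}=\sqrt{q\,p_{o,j}}\,\sqrt{\tau_{o,j}}\,u_{o,j}$, with $\tau_{o,j}$ a state and $u_{o,j}$ unitary. The numbers $p_o=\prod_jp_{o,j}=\operatorname{Tr}(K_o^\dagger K_o)/D$ sum to one. By (N2),

$$
J(P)=\sum_op_o\prod_j\big\|\mathcal N\big(\sqrt{\tau_{o,j}}\,u_{o,j}P_ju_{o,j}^\dagger\sqrt{\tau_{o,j}}\big)\big\|^2_{\mathcal N(\tau_{o,j})}.
$$

Factors with $j\notin S$ equal one. Conjugation by $u_{o,j}$ is a unitary change of basis on the traceless matrices. Hence, for $j\in S$, the mean of the $j$th factor over $P_j\ne1$ is $\mu(\tau_{o,j})\le\mu$. ∎

## B. Variance of the filtered twirl

**Lemma 2.** *Let $\Phi$ be the filtered twirl and let $P$ have weight $k\ge1$. There is an operator $O_P$ such that, for every $\rho$,*

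$$
\operatorname{Tr}[O_P\Phi(\rho)]=\operatorname{Tr}(P\rho),\qquad \tfrac12\operatorname{Tr}\big[(O_P^\dagger O_P+O_PO_P^\dagger)\Phi(\rho)\big]=\frac1{F_k}\le C\sqrt k\,\mu^{-k}.
$$

Writing $O_P=A+iB$ with $A,B$ Hermitian gives unbiased observables for the real and imaginary parts of $\operatorname{Tr}(P\rho)$. Each has variance at most $1/F_k$.

*Proof.* The channel $\Phi$ is a product over sites, so we may discard the sites outside the support of $P$. For $\mathbf u\in\mathcal U^k$ and a Pauli operator $Q$, put

$$
\xi_{\mathbf u}(Q)=\bigotimes_j\mathcal N\big(\sqrt\tau\,u_jQ_ju_j^\dagger\sqrt\tau\big),\qquad\Omega=\xi_{\mathbf u}(1)=\omega^{\otimes k}.
$$

Expanding $\rho$ in the Pauli basis gives

$$
\Phi(\rho)=|\mathcal U|^{-k}\bigoplus_{\mathbf u}\sum_Q\operatorname{Tr}(Q^\dagger\rho)\,\xi_{\mathbf u}(Q).
$$

Let $\Lambda_{\mathbf u}$ be the symmetric logarithmic derivative, defined on the support of $\Omega$ by $\Omega\Lambda_{\mathbf u}+\Lambda_{\mathbf u}\Omega=2\xi_{\mathbf u}(P)$. Set

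$$
\Lambda=\bigoplus_{\mathbf u}\Lambda_{\mathbf u},\qquad F_k=\mathbb E_{\mathbf u}\operatorname{Tr}[\Lambda_{\mathbf u}^\dagger\xi_{\mathbf u}(P)].
$$

For a Pauli operator $R$, write $RQR^\dagger=\chi_Q(R)Q$. The substitution $\mathbf u\to\mathbf uR$ preserves the ensemble. It multiplies $\xi_{\mathbf u}(Q)$ by $\chi_Q(R)$ and $\Lambda_{\mathbf u}$ by $\chi_P(R)$.

Now average over $R$ and use the orthogonality of the characters $\chi_Q$. Only $Q=P$ contributes to $\operatorname{Tr}[\Lambda^\dagger\Phi(\rho)]$, which therefore equals $F_k\operatorname{Tr}(P^\dagger\rho)$. Only $Q=1$ contributes to the symmetrized second moment of $\Lambda$, which equals

$$
\tfrac12\mathbb E_{\mathbf u}\operatorname{Tr}[\Lambda_{\mathbf u}^\dagger(\Lambda_{\mathbf u}\Omega+\Omega\Lambda_{\mathbf u})]=F_k.
$$

Thus $O_P=\Lambda/F_k$ satisfies both identities.

To evaluate $F_k$, use the product eigenbasis of $\Omega$:

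$$
F_k=\sum_{\mathbf a,\mathbf b}\frac{2\,\mathbb E_{\mathbf u}|\langle\mathbf a|\xi_{\mathbf u}(P)|\mathbf b\rangle|^2}{\Omega_{\mathbf a}+\Omega_{\mathbf b}}.
$$

The expectation factorizes over sites. On each site, the 2-design property replaces the average over $u_jP_ju_j^\dagger$ by an average over the non-identity Paulis. Define

$$
w_{ab}=\frac1{\mu\,(q^2-1)}\sum_{Q\neq1}\frac{|\langle a|\mathcal N(\sqrt\tau Q\sqrt\tau)|b\rangle|^2}{\sqrt{\omega_a\omega_b}}.
$$

These weights sum to one by Eq. (2). They satisfy $w_{ab}=w_{ba}$, because the Paulis are closed under adjoints up to phases. Let $Z_j=\ln(\omega_a/\omega_b)$ with $(a,b)$ drawn from $w$. Equation (6) now follows from the identity

$$
\frac2{x+y}=\frac{\operatorname{sech}[\frac12\ln(x/y)]}{\sqrt{xy}}.
$$

Finally, let $z=\max|Z_j|$, and let $W,W'$ be sums of two disjoint groups of $\lfloor k/2\rfloor$ steps. By Chebyshev's inequality, $|W|\le2z\sqrt k$ with probability at least $3/4$. Cover this range by at most $4z\sqrt k+1$ disjoint unit intervals.

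The variables $W$ and $-W'$ are independent and identically distributed. By Cauchy–Schwarz, they fall in the same interval with probability at least $(3/4)^2/(4z\sqrt k+1)$. On that event $|\sum_jZ_j|\le1+z$. Hence $F_k\ge c\mu^k/\sqrt k$. ∎

On one site, the filtered twirl with any $\tau$ has $J(P)=\mu(\tau)$ for $P\neq1$. By (N1), $\mu\le\|P/q\|^2_{1/q}=1$.

For a qudit-to-qudit channel, take $\tau=1/q$, undo $u$ after the noise, and discard $u$. The result is depolarizing noise with the parameter $f$ of Ref. [5]. So (N1) also gives $\mu\ge f^2$.

## C. Upper bounds

Here and in Appendix D, we choose phases so that each Pauli operator has either $P^2=1$ or $\operatorname{Tr}P^2=0$. Let $\{H_a\}$ consist of the non-identity Paulis of the first kind, together with $(P+P^\dagger)/\sqrt2$ and $(P-P^\dagger)/(i\sqrt2)$ for each adjoint pair of the second kind. This is a Hermitian basis of the traceless matrices, with $\operatorname{Tr}(H_aH_b)=D\delta_{ab}$. We write $|a|$ for the weight of $H_a$.

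*Pauli operators.* We use the following case of Theorem 2 of Ref. [14]. The means of $m\ge2$ known observables of norm at most one can all be estimated to error $1/8$, with probability $2/3$, from $O(\log^5m)$ copies. The copy count depends neither on the dimension nor on the size of the circuits specifying the observables. It therefore applies to arbitrary observables on a finite-dimensional space.

Let $V=C\sqrt k\,\mu^{-k}$. Since $\mu\le1$, this bounds the variances in Lemma 2 for all weights up to $k$. Put $\delta=\epsilon/3$, and group the outputs of the filtered twirl into batches of size $\lceil4V/\delta^2\rceil$.

Consider one of the $2M$ Hermitian observables from Lemma 2, with mean $h\in[-1,1]$. For each $\theta\in\delta\mathbb Z\cap[-2,2]$, form the projector on a batch that tests whether the sample mean of this observable exceeds $\theta$. By Chebyshev's inequality, its expectation is at least $3/4$ if $h\ge\theta+\delta$, and at most $1/4$ if $h\le\theta-\delta$.

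Apply the cited theorem to these $m=O(M/\epsilon)$ projectors, treating a batch as one copy. For each observable, report the largest $\theta$ whose estimated acceptance probability exceeds $1/2$. On success, the reported value lies in $(h-2\delta,h+\delta)$. Every Pauli expectation is then known to error $2\sqrt2\,\delta<\epsilon$. This proves the upper bound of Theorem 1.

*Tomography.* We use the fact that the pretty good measurement is within a factor two of optimal in mean squared error [17]. Its short proof is as follows.

Take finitely many states $\rho_x$ with prior $p_x$, and let $\sigma_x=\Phi(\rho_x)^{\otimes N}$ and $\bar\sigma=\sum_xp_x\sigma_x$. Measure with the effects $p_y\bar\sigma^{-1/2}\sigma_y\bar\sigma^{-1/2}$, completed arbitrarily off the support of $\bar\sigma$, and report $\rho_y$. The joint law of $(x,y)$ is symmetric.

For any real parameter $\theta_x$, put $\Delta=\sum_xp_x\theta_x\sigma_x$. Then, for every Hermitian $O$,

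$$
\mathbb E(\theta_x-\theta_y)^2=2\mathbb E\theta_x^2-2\|\Delta\|_{\bar\sigma}^2\le2\sum_xp_x\operatorname{Tr}[\sigma_x(O-\theta_x)^2].
$$

The inequality holds because

$$
2\operatorname{Tr}(O\Delta)-\|\Delta\|_{\bar\sigma}^2\le\operatorname{Tr}(O\bar\sigma^{1/2}O\bar\sigma^{1/2})\le\operatorname{Tr}(\bar\sigma O^2).
$$

The measurement does not depend on $\theta$. We may therefore apply the bound to every $\theta^a_x=\operatorname{Tr}(H_a\rho_x)$, taking for $O$ the sample mean of the corresponding unbiased observable from Lemma 2. This gives

$$
\mathbb E\|\rho_x-\rho_y\|_1^2\le D\,\mathbb E\|\rho_x-\rho_y\|_2^2=\sum_a\mathbb E(\theta_x^a-\theta_y^a)^2\le\frac{4C\sqrt L\,\Gamma^L}{N},
$$

where we used $\sum_a\mu^{-|a|}=\Gamma^L-1$.

The expected loss is bilinear in the prior and the measurement, and both range over compact convex sets. By the minimax theorem, a single measurement obeys this bound for every $x$.

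Take $N=\lceil80C\sqrt L\,\Gamma^L/\epsilon^2\rceil$, and let the $\rho_x$ form a trace-norm net of mesh $\min\{\epsilon/2,1/(10N)\}$. At a net point, the error exceeds $\epsilon/2$ with probability at most $1/5$. Moving to an arbitrary state adds at most $\epsilon/2$ to the error and $1/20$ to the failure probability. This proves the upper bound of Theorem 2.

## D. Lower bounds

The next lemma adapts the many-versus-one and stopping arguments of Ref. [18] to a learner with unlimited quantum memory.

**Lemma 3.** *Let $\rho,\rho'$ be states, with $\rho$ of full rank. Let $\Phi_i$ be the local stage that a protocol chooses for copy $i$, and put $x_i=\|\Phi_i(\rho'-\rho)\|^2_{\Phi_i(\rho)}$. The total variation distance between the protocol's outputs on $\rho$ and on $\rho'$ is at most*

$$
\frac16+10\,\mathbb E_\rho\sum_{i=1}^Nx_i.
$$

*Proof.* Each $x_i$ is fixed by the classical history before copy $i$. Modify the protocol so that it halts just before the copy that would raise $\sum_ix_i$ above $1/10$.

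For a history $h$, let $s_h$ be the sum accumulated so far. Let $\varrho_h$ and $\varrho'_h$ be the unnormalized states of the computer under the two inputs. Consider

$$
\sum_he^{-s_h}\|\varrho_h'\|^2_{\varrho_h},
$$

which starts at one. By (N2) and (N3), receiving a copy multiplies a term by $(1+x_i)e^{-x_i}\le1$. By (N1), an instrument applied by the computer cannot increase the sum.

Since $s_h\le1/10$, the final states of computer and history satisfy $\|\varrho'\|_\varrho^2\le e^{1/10}$. By (N3), their trace distance is at most $\frac12\sqrt{e^{1/10}-1}<1/6$.

The modified and original protocols agree on runs that do not halt. So, for any output event $A$,

$$
\Pr\nolimits_\rho[A]\le\Pr\nolimits_\rho[\text{halt}]+\Pr\nolimits_{\rho'}[A]+\tfrac16.
$$

Markov's inequality bounds the halting probability by $10\,\mathbb E_\rho\sum_ix_i$. ∎

*Pauli operators.* Let $P$ have the given support, and take

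$$
\rho=\frac1D,\qquad\rho'=\frac{1+3\epsilon(P+P^\dagger)}D.
$$

The expectations of $P$ differ by at least $3\epsilon$, so a successful protocol has total variation distance at least $1/3$. The triangle inequality gives $x_i\le36\epsilon^2J_i(P)$, where $J_i$ refers to the stage $\Phi_i$.

Under $\rho$, the law of the stages $\Phi_i$ does not depend on $P$. Averaging Lemma 3 over $P$ and using Lemma 1 gives $1/6\le360N\epsilon^2\mu^k$. This completes Theorem 1.

*Tomography.* As in Ref. [10], we perturb the maximally mixed state by Pauli operators with random signs. Here the amplitudes are matched to $\mu$. For uniform signs $z_a=\pm1$, put

$$
\pi_a=\frac{\mu^{-|a|}}{\Gamma^L-1},\qquad Y_z=\sum_az_a\sqrt{\pi_a}\,H_a.
$$

The $\pi_a$ sum to one, and $\sum_a\pi_aH_a^2=1$.

We use the following bound from Ref. [19]. Let $A_a$ be Hermitian $D\times D$ matrices that are orthogonal in the Hilbert–Schmidt inner product, and let $g_a$ be independent standard Gaussians. Then

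$$
\mathbb E\Big\|\sum_ag_aA_a\Big\|\le2\sigma+C\sqrt{\sigma v}\,(\ln D)^{3/4},\qquad\sigma^2=\Big\|\sum_aA_a^2\Big\|,\quad v=\max_a\|A_a\|_2.
$$

For $A_a=\sqrt{\pi_a}H_a$ we have $\sigma=1$ and

$$
v^2=\frac{D\mu^{-L}}{\Gamma^L-1}\le\Big(\frac q{q^2-1}\Big)^L.
$$

The Gaussian expectation is therefore bounded uniformly in $L$. By Jensen's inequality, replacing Gaussians by signs costs at most a factor $\sqrt{\pi/2}$. Markov's inequality then gives a constant $C_0$ such that $\|Y_z\|\le C_0$ with probability at least $0.99$. Call such $z$ good.

Put $r=100C_0\epsilon$, and assume $rC_0\le1/2$. Define $\rho_z=(1+rY_z)/D$ for good $z$, and $\rho_z=1/D$ otherwise. Given the tomographic estimate, let $\hat z$ label the nearest good state in trace norm.

If $z$ is good and tomography succeeds, then $\|Y_{\hat z}-Y_z\|_1\le2\epsilon D/r$ and $\|Y_{\hat z}-Y_z\|\le2C_0$. Hence

$$
4\sum_{a:\,\hat z_a\neq z_a}\pi_a=\frac{\|Y_{\hat z}-Y_z\|_2^2}{D}\le\frac{4C_0\epsilon}r=0.04.
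$$

Drawing $a$ from $\pi$, we conclude that $\Pr[\hat z_a\ne z_a]\le1/3+0.02$.

Let $d_{z,a}$ be the total variation distance between the outputs for $z$ and for $z$ with sign $a$ flipped. Any rule has $\Pr[\hat z_a\neq z_a]\ge(1-\mathbb E\,d_{z,a})/2$. So $\mathbb E\,d_{z,a}\ge1/3-0.04$.

Both sign strings are good except with probability at most $0.02$. When they are, $\rho_z\ge1/(2D)$, and (N4) gives $x_i\le8r^2\pi_aJ_i(H_a)$.

On each support, the $H_a$ and the Pauli operators are related by a unitary change of basis, and $\pi_a$ is constant. Lemma 1 therefore gives, for every local stage,

$$
\sum_a\pi_a^2J(H_a)\le\sum_a\pi_a^2\mu^{|a|}=\frac1{\Gamma^L-1}.
$$

Under $\rho_z$, the law of the local stages does not depend on $a$. Averaging Lemma 3 over $a$ and $z$ yields

$$
\frac13-0.04\le0.02+\frac16+\frac{80Nr^2}{\Gamma^L-1}.
$$

Thus $N\ge(\Gamma^L-1)/(800r^2)$, which completes Theorem 2.

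## E. Evaluation of $\mu$

Define $\bar\mu(\tau)$ and $\bar G(\tau)$ by replacing $\|X\|_\omega^2$ with $\operatorname{Tr}(X\omega^{-1}X^\dagger)$ in Eqs. (2) and (3), and let $\bar\mu=\sup_\tau\bar\mu(\tau)$. The relation in Eq. (3) still holds, with the same proof.

The sums involved are closed under adjoints, and $(xy)^{-1/2}\le(x^{-1}+y^{-1})/2$. Hence $\mu\le\bar\mu$. Subtracting $1=\operatorname{Tr}(\omega^{-1}\omega^2)$ from $\bar G$ gives

$$
\bar G(\tau)-1=\sum_{i\ne j}\tau_i\tau_j\operatorname{Tr}\big[\omega^{-1}(E_{ij}E_{ji}-E_{ii}E_{jj})\big].\tag{E1}
$$

*Depolarizing noise.* For $f=1$, $\bar G(\tau)=\operatorname{rank}\tau\le q$. For $f<1$, put $g=(1-f)/q$, so that $\omega_i=f\tau_i+g$. With $A=\sum_i\tau_i(1-\tau_i)/\omega_i$, Eq. (E1) reads

$$
\bar G-1=(f^2-2fg)A-g^2\Big(\sum_i\omega_i^{-1}\Big)\Big(\sum_i\tau_i(1-\tau_i)\Big).
$$

Since $\tau_i+\tau_j\le1$ for $i\ne j$, the numbers $\tau_i(1-\tau_i)$ are ordered like the $\tau_i$, and so oppositely to the $\omega_i^{-1}$. By Chebyshev's sum inequality, the product of the two sums is at least $qA$. Therefore

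$$
\bar G-1\le(f^2-2fg-qg^2)A=\frac{(q+1)f^2-1}{q}\,A.
$$

If $(q+1)f^2\le1$, this gives $\bar G\le1$. Otherwise, note that $t(1-t)/(ft+g)$ is an affine function minus a positive multiple of $1/(ft+g)$, and so is concave on $[0,1]$. Jensen's inequality gives $A\le q-1$, and hence $\bar\mu\le f^2$.

A pure $\tau$ gives $\mu(\tau)=1/(q+1)$, and $\tau=1/q$ gives $\mu(\tau)=f^2$. Thus $\mu=\bar\mu=\max\{1/(q+1),f^2\}$.

*Unital qubit channels.* Let $\nu=\sum_a\lambda_a^2$, and take the Pauli matrices $\sigma_a$ in the eigenbasis of $\tau$. Then

$$
\{E_{01},E_{10}\}-\{E_{00},E_{11}\}=\tfrac12\Big[\sum_a\mathcal N(\sigma_a)^2-1\Big]=\tfrac12(\nu-1)\,1.
$$

For mixed $\tau$, Eq. (E1) gives $3\bar\mu(\tau)=1+(\nu-1)\det\tau/\det\omega$. A unital channel cannot lengthen the Bloch vector, so $\det\tau\le\det\omega$. Testing a pure $\tau$ and $\tau=1/2$ shows that $\mu=\bar\mu=\max\{1,\nu\}/3$. This proves Theorem 3(a).

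In both families, an optimal $\tau$ is pure or maximally mixed. Every $\mathcal N(\sqrt\tau Q\sqrt\tau)$ then commutes with $\omega$, so $Z_j=0$ and $F_k=\mu^k$. This proves the first part of Theorem 3(b).

*Channels without a threshold.* Take $\tau=(1-\eta)|0\rangle\langle0|+\eta|1\rangle\langle1|$. Then $\omega\le\omega'=E_{00}+\eta1$. The operator $\omega'^{-1/2}$ dominates both $\eta^{-1/2}\Pi$ and $(1+\eta)^{-1/2}1$. By (N4),

$$
\|E_{10}\|_\omega^2\ge\|E_{10}\|_{\omega'}^2\ge\frac{\|\Pi E_{10}\|_2^2}{\sqrt{\eta(1+\eta)}}.
$$

Also $\|E_{00}\|_\omega^2\ge1$ by (N3). Therefore

$$
G(\tau)\ge(1-\eta)^2+2(1-\eta)\sqrt{\frac\eta{1+\eta}}\;\|\Pi E_{10}\|_2^2,
$$

which exceeds one for small $\eta$ whenever $\Pi E_{10}\neq0$.

Now let a qubit channel have Kraus operators $A_1,A_2$. The determinant vanishes on some nontrivial combination of them. After mixing them unitarily, we may thus assume $A_2|0\rangle=0$ for some unit vector $|0\rangle$. Then

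$$
E_{00}=A_1|0\rangle\langle0|A_1^\dagger,\qquad E_{10}=A_1|1\rangle\langle0|A_1^\dagger.
$$

If $A_1$ is invertible, $\Pi E_{10}\ne0$. Otherwise both Kraus operators have rank at most one, and the channel is entanglement breaking.

Conversely, an entanglement-breaking channel leaves the reference and output in a separable state $\varrho$. Such a state satisfies $\varrho\le1\otimes\omega$, so $G=\operatorname{Tr}(\varrho\,\omega^{-1/2}\varrho\,\omega^{-1/2})\le1$. This proves Theorem 3(c).

*Amplitude damping.* For $\tau=\operatorname{diag}(1-\eta,\eta)$ and $T>0$, we have $\omega=\operatorname{diag}(1-\eta T,\eta T)$ and

$$
G-1=2\eta(1-\eta)\left[\frac T{\sqrt{\eta T(1-\eta T)}}-\frac{1-T}{1-\eta T}\right].
$$

The choice $\eta=T/(4+T^2)$ gives $3\mu(\tau)=1+(1-\eta)T(1+T)\ge1+T$.

*Heralded loss.* Here $E_{ij}=T|i\rangle\langle j|+(1-T)\delta_{ij}|e\rangle\langle e|$, with $|e\rangle$ an orthogonal flag state. Hence

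$$
G(\tau)=T(\operatorname{Tr}\sqrt\tau)^2+(1-T)\operatorname{Tr}\tau^2.
$$

For qubits this is the first formula in Eq. (7). Maximizing over $0\le s\le1/2$ gives the entries of Table I. The term $4Ts$ comes from the off-diagonal matrix elements, for which $\operatorname{sech}(Z/2)=2s$. This gives the second formula in Eq. (7).

## F. Feedback within a copy

Suppose now that all $NL$ qudits are available at once. At each of finitely many steps, and depending on the whole classical history, the protocol does one of three things: it applies an instrument to one unsent qudit, sends one qudit through $\mathcal N$, or applies an instrument to the computer. We show that the task in the lower bound of Theorem 1 requires

$$
N\ge\frac{\bar\mu^{-k}}{108\,\epsilon^2}.\tag{F1}
$$

Since $\bar\mu=\mu$ for the channels in Theorem 3(a), this completes Theorem 3(b).

We may assume that each single-qudit outcome has one Kraus operator, and that every qudit is eventually sent. A complete history $h$ then has probability

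$$
\Pr\nolimits_\rho[h]=\operatorname{Tr}\Big[B_h\bigotimes_{i=1}^N\Phi_{h,i}(\rho)\Big].
$$

Here $B_h\ge0$ describes the computer's operations, and $\Phi_{h,i}(X)=\mathcal N^{\otimes L}(K_{h,i}XK_{h,i}^\dagger)$ with $K_{h,i}$ a product over sites.

Put $\rho_\pm=[1\pm3\epsilon(P+P^\dagger)]/D$, and write $\Phi_{h,i}(\rho_\pm)=\Omega_i\pm\Xi_i$. The operators $t_i=\Omega_i^{-1/2}\Xi_i\Omega_i^{-1/2}$ are Hermitian contractions on different copies, so they commute. Hence

$$
\frac12\sum_\pm\prod_i(1\pm t_i)\ge\prod_i\sqrt{1-t_i^2}\ge1-\sum_it_i^2.
$$

Conjugate this inequality by $\bigotimes_i\Omega_i^{1/2}$ and take the trace with $B_h$. Then sum over the histories whose estimate of $P$ is within $\epsilon$ of zero. That event has probability at least $2/3$ under $1/D$, and at most $1/3$ under each of $\rho_\pm$. Adding the nonnegative terms from the remaining histories, we find

$$
\frac13\le\sum_i\sum_h\operatorname{Tr}\Big[B_h\Big(\Xi_i\Omega_i^{-1}\Xi_i\otimes\bigotimes_{l\ne i}\Omega_l\Big)\Big].\tag{F2}
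$$

With $X=\Phi_{h,i}(P/D)$, we have

$$
\Xi_i\Omega_i^{-1}\Xi_i\le18\epsilon^2\big(X\Omega_i^{-1}X^\dagger+X^\dagger\Omega_i^{-1}X\big).
$$

Average over $P$ with the given support $S$. With the decomposition used in Lemma 1, $\Omega_i=\bigotimes_jp_j\omega_j$ and

$$
\mathbb E_P\,\Xi_i\Omega_i^{-1}\Xi_i\le36\epsilon^2\bigotimes_jp_j\zeta_j.
$$

For $j\notin S$, $\zeta_j=\omega_j$. For $j\in S$, $\zeta_j\ge0$ has trace $\bar\mu(\tau_j)\le\bar\mu$, so $\zeta_j\le\bar\mu\hat\zeta_j$ for some state $\hat\zeta_j$. This state is determined by the history at the moment qudit $j$ is sent.

Fix $i$ and consider a fictitious run of the protocol. Single-qudit outcomes are drawn as for maximally mixed inputs, which produces the factors $p_j$. When a site $j\in S$ of copy $i$ is sent, the computer is handed $\hat\zeta_j$ in place of $\omega_j$.

After averaging over $P$, the term $(i,h)$ in Eq. (F2) is at most $36\epsilon^2\bar\mu^k$ times the probability of $h$ in this fictitious run. These probabilities sum to one. Hence $1/3\le36N\epsilon^2\bar\mu^k$, which is Eq. (F1). ∎
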